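# Finite-Size Formula and Bounds for the Entropy Production Rate of Time-Evolving Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with fluctuating couplings continually dissipates heat. Pham and Gupta computed its entropy production rate (EPR) by dynamical mean-field theory, at infinite size. In this Letter we treat $N$ units with independent Gaussian Ornstein–Uhlenbeck couplings of finite correlation time $\tau_0$, temperature $T>0$, and a bounded activation with two bounded derivatives. We express the EPR per unit through two equal-time population moments. The error is $O(N^{-1/4}\sqrt{\ln N})$, uniformly in time, at every coupling strength. In the steady state, as $N\to\infty$, an activity variance $V$ costs an EPR of at least $(V/T-1)/\tau_0$, and the constant is optimal. For the tanh activation with mean coupling $\mu<1$, we also prove an upper bound linear in $V/T-1$, locate the low-temperature dissipation threshold exactly, and show that faster couplings can dissipate less. Finally, for stationary mean-field solutions with nonnegative autocorrelation, a Lyapunov exponent $\lambda\ge0$ requires an EPR above $(1+\lambda)(1+1/\tau_0)$. This bound is optimal too.

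---

Dynamical mean-field theory (DMFT) replaces a large random network by one unit driven by self-consistent noise [1]. Together with stochastic thermodynamics [2], it gives access to the entropy production rate (EPR). For quenched couplings, Pham, Alonso and Proesmans [3] found that the EPR per unit equals one at the onset of chaos, using a criterion of Schuecker, Goedeke and Helias [4]. Quenched linear networks are studied in [5].

Annealed couplings, which fluctuate with a correlation time $\tau_0$, were brought into DMFT in [6,7]. The work closest to ours is that of Pham and Gupta [8]. By a saddle-point calculation they obtained the transient EPR at $N=\infty$. Assuming time-translation invariance, they related its stationary value to the curvature of the autocorrelation. Their numerics indicated that the EPR scales with the activity variance, that it decreases with $\tau_0$, and that suppressing chaos costs dissipation.

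These results leave open the steady state of the network itself, where $t\to\infty$ comes before $N\to\infty$. The rigorous mean-field limits for quenched models in [9–11] hold on fixed time intervals. Here we prove the transient formula of [8] with an error bound, and give a form of it whose error does not grow in time. We then derive inequalities that address the three numerical findings.

We consider the model of [8],

$$
dx_i=[-x_i+F(h_i)]\,dt+\sqrt{2T}\,dW_i,\qquad h_i=\sum_{j\ne i}\Big(\frac\mu N+\frac{\gamma}{\sqrt N}Z_{ij}(t)\Big)x_j .\tag{1}
$$

The $W_i$ are Brownian motions. The $Z_{ij}$ are centered stationary Ornstein–Uhlenbeck processes with covariance $r$, and all these processes are independent. We use the notation

$$
\epsilon=1/\tau_0,\qquad r(\tau)=e^{-\epsilon|\tau|},\qquad \gamma^2=g^2(1+\epsilon/2),
$$

so that $g$ is the disorder strength of [8]. Throughout, $N\ge2$, $g,T>0$, $0<\tau_0<\infty$ and $\mu\in\mathbb R$. The activation $F$ is nonconstant and $C^2$, with $F,F',F''$ bounded.

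We study two settings. In the *transient*, the $x_i(0)$ are i.i.d. with finite fourth moment and independent of $(Z,W)$. A *nonequilibrium steady state* (NESS) is any jointly stationary solution $(x,Z)$ at finite $N$. Constants $K$ may depend on $F$, the parameters and the initial law, but never on $N$ or on time.

Brackets denote expectation and an overline denotes the average over $i$. Put

$$
M_N=\overline x,\qquad C_N(t,s)=\overline{x(t)x(s)},\qquad Q_N(t)=C_N(t,t).
$$

The environment gains entropy at the rate $T^{-1}\sum_i[F(h_i)-x_i]\circ\dot x_i$, in the Stratonovich sense. Since $h_i$ has no covariation with $W_i$, the mean rate per unit $\dot s_N$ satisfies

$$
T\dot s_N(t)=\big\langle\,\overline{(F(h)-x)^2}\,\big\rangle-T .\tag{2}
$$

The effective process of [8] is

$$
dx=[-x+F(y)]\,dt+\sqrt{2T}\,dW,\qquad \mathsf E\,y(t)=\mu M(t),\qquad \mathsf{Cov}(y(t),y(s))=\gamma^2r(t-s)C(t,s).\tag{3}
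$$

Here $y$ is Gaussian and independent of $W$ and $x(0)$, while $M(t)=\mathsf E\,x(t)$ and $C(t,s)=\mathsf E\,x(t)x(s)$. Its EPR is $\dot s^{\rm MF}=T^{-1}\mathsf E(F(y)-x)^2-1$. With $z$ a standard normal variable, define

$$
\mathcal F(M,Q)=\mathsf E\,F(\mu M+\gamma\sqrt Q\,z)^2,\qquad \delta_N=N^{-1/4}\sqrt{\ln N}.
$$

**Result 1.** *At every time of the transient, and in every NESS,*

$$
\Big|\,T\dot s_N-\Big[T+\langle\mathcal F(M_N,Q_N)\rangle-\Big(1+\frac d{dt}\Big)\langle Q_N\rangle\Big]\Big|\le K\delta_N .\tag{4}
$$

*In the transient, moreover, $|\dot s_N(t)-\dot s^{\rm MF}(t)|\le Ke^{Kt}\delta_N$.*

The second statement proves Eqs. (4) and (5) of [8]. The first shows that, for known parameters, snapshots of two population moments determine the steady dissipation. Within stationary DMFT, this expression follows from Eqs. (6) and (9) of [8]; see also [3]. What is new is that it holds for the finite network at all times. It needs no stability condition and no assumption that DMFT relaxes.

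We next relate the steady dissipation to the variance $V_N=\langle Q_N-M_N^2\rangle$, which tends to $T$ for uncoupled units. We write $(\dot s,V)$ for any limit point of the NESS values $(\dot s_N,V_N)$ as $N\to\infty$.

**Result 2.** *Every NESS satisfies*

$$
T\dot s_N\ \ge\ \frac{V_N-T}{\tau_0}-K\delta_N .\tag{5}
$$

*For each $\tau_0$, no constant larger than $1/\tau_0$ works for all $F,\mu,g,T$. If $F=\tanh$ and $\mu<1$, then $V>T$ and*

$$
\frac1{\tau_0}\ \le\ \frac{T\dot s}{V-T}\ \le\ \pi-1+\frac{\pi}{2\tau_0}.\tag{6}
$$

The bounds in (6) do not depend on $g$ or $T$. For $\mu<1$, they show that the exponent of the scaling seen in Fig. 3 of [8] is one.

To describe the dependence on $g$, let $\nu=2\tau_0$ and let $j'_\nu$ be the first positive zero of the Bessel derivative $J_\nu'$. Set

$$
a_c=\Big(\frac{j'_\nu}{\nu}\Big)^2,\qquad g_c=\frac{j'_\nu}{\sqrt{\nu(\nu+1)}},\qquad U(a)=\frac{J_\nu(\nu\sqrt a)}{\sqrt a\,J_\nu'(\nu\sqrt a)}\quad(0<a<a_c).
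$$

Note that $\gamma^2/a_c=g^2/g_c^2$. The linear model $F(z)=z$ has stability threshold $g_c$, variance $TU(\gamma^2)$ and EPR $1+(\gamma^2-1)U(\gamma^2)$ [7,8]. The same quantities govern the nonlinear network.

**Result 3.** *Let $F=\tanh$ and $\mu<1$.*

*(i) If $g<g_c$, then $\dot s=1+(\gamma^2-1)U(\gamma^2)+O(T)$ as $T\to0$. If also $\gamma\ge1$, then $\dot s\le1+(\gamma^2-1)U(\gamma^2)$ for all $T$.*

*(ii) If $g=g_c$, then $\liminf_{T\to0}\sqrt T\,\dot s>0$.*

*(iii) If $g>g_c$, then for all $T$,*

$$
\dot s\ \ge\ \frac1{\tau_0}\Big[\frac{\ln(g/g_c)}{\gamma^2T}-1\Big].\tag{7}
$$

*As $\tau_0$ increases from $0$ to $\infty$, $g_c$ decreases strictly from $\sqrt2$ to $1$.*

Consequently, the decrease of the EPR with $\tau_0$ reported in [8] does not hold in general. Take any two correlation times and a value of $g$ between their thresholds. As $T\to0$, the EPR of the faster network stays bounded and that of the slower one diverges. For example, take $g=1.2$ and the temperature $T=5\times10^{-5}$ of [8]. Then $\dot s<14$ at $\tau_0=1$, where $g_c\approx1.247$. In contrast, $\dot s>130$ at $\tau_0=10$, where $g_c\approx1.084$.

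Our last result concerns the mean-field equations rather than the finite network. A *stationary solution* of (3) has constant $M$ and $C=C(t-s)$, with $Q=C(0)$. As in [8], its EPR is $\dot s^{\rm MF}=1-C''(0^+)/T$. Its Lyapunov exponent is $\lambda=\sqrt{1-E_0}-1$, where $E_0$ is the bottom of the spectrum of

$$
-\partial_\tau^2+1-P(\tau),\qquad P(\tau)=\gamma^2r(\tau)\,\mathsf E\,F'(y(0))F'(y(\tau)).\tag{8}
$$

**Result 4.** *Consider a stationary solution of (3).*

*(i) If $C\ge0$ and $\lambda\ge0$, then*

$$
\dot s^{\rm MF}>1+\frac1{\tau_0}+\lambda\Big(1+\frac{Q}{T\tau_0}\Big)\ \ge\ (1+\lambda)\Big(1+\frac1{\tau_0}\Big).\tag{9}
$$

*For every $\tau_0$ and $\lambda_*>0$, there is a sequence of such solutions, with $F=\sin$, along which $\lambda\to\lambda_*$ and $\dot s^{\rm MF}\to(1+\lambda_*)(1+1/\tau_0)$.*

*(ii) If $M=0$, then $\dot s^{\rm MF}\ge1+(a_*-1)Q/T$, where $U(a_*)=Q/T$.*

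Part (i) quantifies the cost of chaos. The quenched value $1$ at onset [3] is raised by more than $1/\tau_0$. Part (ii) says that, at zero mean and given variance, no admissible activation dissipates less than the linear model. As $Q/T\to\infty$, the slope $a_*-1$ tends to $a_c-1$, which behaves as $1.019\,\tau_0^{-2/3}$ for large $\tau_0$.

In this Letter we have controlled the dissipation of finite annealed networks uniformly in time and bounded it by static observables. Two limitations remain. We do not claim that the rate $\delta_N$ is optimal; $N^{-1/2}$ is known at fixed times for a quenched model [10]. Also, we prove that the large-$N$ NESS is a single stationary solution of (3) only for $F=\tanh$, $\mu<1$ and $\gamma^2<1+\epsilon$ (Sec. SV). Results 1–3 do not need that property, but transferring Result 4 to a chaotic finite network remains open.

---

# Supplemental Material

## SI. Gaussian statistics of the local fields

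Let $\mathcal If(t)=\int^te^{-(t-u)}f(u)\,du$, with lower limit $0$ in the transient and $-\infty$ in a NESS. Then

$$
x_i=\xi_i+\mathcal I[F(h_i)],\qquad d\xi_i=-\xi_i\,dt+\sqrt{2T}\,dW_i .\tag{S1}
$$

The $\xi_i$ are i.i.d. They start at $x_i(0)$ in the transient and are stationary in a NESS. Since $F$ is bounded,

$$
\langle x_i^4\rangle\le K,\qquad\langle(x_i(u)-x_i(u'))^4\rangle\le K|u-u'|^2 .
$$

The first bound also gives the existence of a NESS, by the Krylov–Bogolyubov theorem.

Let $\mathsf E_N$ denote the Gaussian expectation over $y$ in (3), with $(M,C)$ frozen at $(M_N,C_N)$.

**Lemma 1.** *Let $f:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. Let $w_i\equiv1$ or $w_i=\xi_i(s)$. Then, with $K$ depending also on $f$, for all $t,s$,*

$$
\Big\langle\Big|\frac1N\sum_iw_i\big[f(h_i(t),h_i(s))-\mathsf E_Nf(y(t),y(s))\big]\Big|\Big\rangle\le K\delta_N\sqrt{1+|t-s|}.
$$

Time discretization, as in [11], and Gaussian conditioning [12] are standard. We compare the discretized and true dynamics in relative entropy, which avoids the exponential separation of trajectories. The renewal of the couplings confines this comparison to a short window.

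We use four standard facts [13].

- **(F1)** An $N\times N$ standard Gaussian matrix $A$ satisfies $\langle\|A\|_{\rm op}^4\rangle\le KN^2$.
- **(F2)** Dudley's bound: if $X_p$ is indexed by a ball of radius $R$ about $0$ in $\mathbb R^d$, $X_0=0$, and its increments have sub-Gaussian norm at most $\sigma|p-p'|$, then $\mathbb E\sup|X_p|\le KR\sigma\sqrt d$.
- **(F3)** An $L$-Lipschitz function $S$ of a standard Gaussian vector satisfies $\ln\mathbb Ee^{\beta S}\le\beta\,\mathbb ES+\beta^2L^2/2$.
- **(F4)** The entropy inequality: $\beta\,\mathbb E_{\mathbb P}X\le H(\mathbb P|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^{\beta X}$.

*Proof of Lemma 1.* Add independent diagonal processes $Z_{ii}$, and put $\tilde h=\mu M_N\mathbf 1+\gamma N^{-1/2}Zx$. By (F1), the moment bounds and Cauchy–Schwarz,

$$
\langle|h(u)-\tilde h(u')|^2\rangle\le K(1+N|u-u'|).\tag{S2}
$$

*Step 1: the window.* Put $t_0=\min(t,s)-\tau_0\ln N$ and $\theta=1$. In the transient, if this $t_0$ is negative, take instead $t_0=0$ and $\theta=0$. For $u\ge t_0$, let

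$$
Z^\circ(u)=Z(u)-\theta\,r(u-t_0)Z(t_0).
$$

Its entries are independent centered Gaussian processes with covariance

$$
r^\circ(u,u')=r(u-u')-\theta\,r(u-t_0)r(u'-t_0).
$$

Let $\mathcal G$ be generated by $x(t_0)$, $\xi(t_0)$ and $\theta Z(t_0)$. Then $\mathcal G$, $Z^\circ$ and the increments of $W$ after $t_0$ are independent. Define $h^\circ$ like $\tilde h$, with $Z^\circ$ in place of $Z$.

*Step 2: change of measure.* Take a grid $t_0<\dots<t_n=\max(t,s)$ that contains $t$ and $s$, has mesh at most $N^{-1/2}$, and has $n\le(t_n-t_0)\sqrt N+2$. On $[t_k,t_{k+1})$ put

$$
d_i(u)=F(h_i(u))-F(\tilde h_i(t_k)).
$$

This drift is bounded. Apply Girsanov's theorem in the filtration in which $\mathcal G$ and all of $Z^\circ$ are known at time $t_0$. It gives a measure $\mathbb P'$ under which $(\mathcal G,Z^\circ)$ keeps its law and

$$
W'=W-W(t_0)+(2T)^{-1/2}\int_{t_0}^{\cdot}d(u)\,du
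$$

is a Brownian motion independent of them. On $[t_k,t_{k+1})$,

$$
dx_i=[-x_i+F(\tilde h_i(t_k))]\,du+\sqrt{2T}\,dW_i'.\tag{S3}
$$

The relative entropy of the original measure $\mathbb P$ is $H=H(\mathbb P|\mathbb P')=(4T)^{-1}\int\langle|d|^2\rangle\,du$. By (S2),

$$
H+n+1\le K\sqrt N\,(|t-s|+\ln N).\tag{S4}
$$

If $w_i=\xi_i(s)$, put $w_i'=w_i+\int_{t_0}^se^{-(s-u)}d_i(u)\,du$. Otherwise put $w_i'=1$. In both cases $w'$ is a function of $(\mathcal G,W')$.

*Step 3: conditioning under $\mathbb P'$.* Choose $\alpha_0,\dots,\alpha_n\in\mathbb R^{n+1}$ with $\alpha_k\cdot\alpha_l=r^\circ(t_k,t_l)$. The grid values of $Z^\circ$ can be realized through an $N\times(n+1)N$ standard Gaussian matrix $\Xi$, independent of $(\mathcal G,W')$, so that

$$
N^{-1/2}Z^\circ(t_k)x(t_k)=\Xi v_k,\qquad v_k=N^{-1/2}\alpha_k\otimes x(t_k).
$$

By (S3), $v_k$ is a function of $\mathcal G$, $W'$ and $\Xi v_0,\dots,\Xi v_{k-1}$.

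Apply Gram–Schmidt to obtain orthonormal vectors $o_0,\dots,o_n$. When $v_k$ lies in the preceding span, choose $o_k$ by a fixed measurable rule. By induction, given $\mathcal G$, $W'$ and $\Xi o_0,\dots,\Xi o_{k-1}$, the vector $o_k$ is known and $\Xi$ is still standard Gaussian on the orthogonal complement of $o_0,\dots,o_{k-1}$. Hence $G=(\Xi o_0,\dots,\Xi o_n)$ is a standard Gaussian matrix independent of $(\mathcal G,W')$.

Writing $G_i$ for its rows, we have

$$
h_i^\circ(t)=m+\ell\cdot G_i,\qquad h_i^\circ(s)=m'+\ell'\cdot G_i .
$$

Here $m=\mu M_N(t)$ and $m'=\mu M_N(s)$. The random vectors $\ell,\ell'\in\mathbb R^{n+1}$ have as Gram matrix the restriction of $\gamma^2r^\circ C_N$ to the times $t,s$.

*Step 4: a uniform law of large numbers.* Let $\Delta$ be the absolute value in the lemma, with $h,w,r$ replaced by $h^\circ,w',r^\circ$. Let $\Omega$ be the event that $Q_N(t)$, $Q_N(s)$ and $\overline{w'^2}$ are at most $K_0$. The differences $x_i-\xi_i$ and $w_i'-w_i$ are bounded. So for a large constant $K_0$, Chebyshev's inequality for the i.i.d. $\xi_i^2$ gives $\mathbb P(\Omega^c)\le K/N$. Therefore $\langle\Delta1_{\Omega^c}\rangle\le KN^{-1/2}$.

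For deterministic $p=(m,m',\ell,\ell')$, put $f_p(z)=f(m+\ell\cdot z,\,m'+\ell'\cdot z)$ and

$$
X_p=\frac1N\sum_iw_i'\,[f_p(G_i)-\mathsf Ef_p],\qquad S=\sup_{|p|\le R}|X_p|.
$$

For a suitable constant $R$, we have $\Delta\le S$ on $\Omega$.

Condition on $w'$ with $\overline{w'^2}\le K_0$. Since $f$ is Lipschitz, $f_p(G_i)-f_{p'}(G_i)$ has sub-Gaussian norm at most $K|p-p'|$. The rows are independent, so $X_p-X_{p'}$ has norm at most $K|p-p'|/\sqrt N$. By Cauchy–Schwarz, $S$ is $K/\sqrt N$-Lipschitz in $G$. Facts (F2) and (F3) give, for $\beta>0$,

$$
\ln\mathbb E_{\mathbb P'}e^{\beta\Delta1_\Omega}\le K\beta\sqrt{(n+1)/N}+K\beta^2/N .
$$

Use (F4) with $\beta=\sqrt{N(H+n+1)}$. This yields $\langle\Delta1_\Omega\rangle\le K\sqrt{(H+n+1)/N}$, which has the required size by (S4).

*Step 5: undoing the replacements.* At $u=t,s$ we have $\theta r(u-t_0)\le1/N$. By (S2) and (F1), replacing $h^\circ$ by $h$ costs $KN^{-1/2}$. By (S2), replacing $w'$ by $w$ costs $KN^{-1/4}$. Replacing $r^\circ$ by $r$ adds to $y$ an independent Gaussian vector with variances at most $\gamma^2Q_N/N^2$, which costs $K/N$. ∎

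## SII. Derivation of the effective equations and of Result 1

Itô's formula gives $\frac d{dt}\langle Q_N\rangle=-2\langle Q_N\rangle+2\langle\overline{xF(h)}\rangle+2T$. Substituting into (2),

$$
T\dot s_N=T+\langle\overline{F(h)^2}\rangle-\Big(1+\frac d{dt}\Big)\langle Q_N\rangle .
$$

Lemma 1 with $s=t$ and $f=F^2$ proves (4).

For any $M$ and any positive semidefinite kernel $C$, define

$$
\phi(u)=\mathsf EF(y(u)),\qquad\Gamma(u,u')=\mathsf{Cov}\big(F(y(u)),F(y(u'))\big).
$$

Let $\mathcal L$ apply $\mathcal I$ to both time arguments. The self-consistency conditions in (3) read

$$
M=\hat M:=\langle\xi\rangle+\mathcal I\phi,\qquad C=\hat M\otimes\hat M+\mathsf{Cov}(\xi)+\mathcal L\Gamma .\tag{S5}
$$

The functions $\phi$ and $\Gamma$ are bounded. Derivatives of a Gaussian expectation with respect to its mean and covariance are expectations of first and second derivatives of the integrand (Price's theorem). Hence $\phi$ and $\Gamma$ are Lipschitz in the entries of $(M,C)$ at the times $u,u'$. Picard iteration gives a unique transient solution of (S5).

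Now insert (S1) into $M_N$ and $C_N$. Write $\phi_N,\Gamma_N$ for $\phi,\Gamma$ evaluated at $(M_N,C_N)$. The averages $\overline\xi$ and $\overline{\xi(t)\xi(s)}$ are within $KN^{-1/2}$ of their means in $L^2$. Lemma 1 then permits the replacements

$$
\overline{F(h(u))}\to\phi_N(u),\qquad\overline{F(h(u))\xi(s)}\to\phi_N(u)\langle\xi(s)\rangle,
$$

$$
\overline{F(h(u))F(h(u'))}\to\Gamma_N(u,u')+\phi_N(u)\phi_N(u').
$$

The errors are integrable against the exponential weights. Thus

$$
(M_N,C_N)\text{ satisfies (S5) with }L^1\text{ errors }K\delta_N\text{ and }K\delta_N\sqrt{1+|t-s|}.\tag{S6}
$$

Both $\hat M_N$ and $M_N-(\overline\xi-\langle\xi\rangle)$ are bounded, so also $\langle|M_N^2-\hat M_N^2|\rangle\le K\delta_N$.

In the transient, let

$$
D(t)=\sup_{u,u'\le t}\big\langle|M_N-M|(u)+|C_N-C|(u,u')\big\rangle .
$$

By (S6) and the Lipschitz property, $D(t)\le K\delta_N\sqrt{1+t}+K\int_0^tD$. Gronwall's lemma gives $D(t)\le Ke^{Kt}\delta_N$. Expanding (2) by (S1) and making the same replacements gives $|\dot s_N-\dot s^{\rm MF}|\le K\delta_N+KD(t)$. This completes the proof of Result 1. ∎

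## SIII. EPR in the NESS for arbitrary activation

Put $\mathsf e(\tau)=e^{-|\tau|}$. In a NESS, $\langle\xi\rangle=0$ and $\mathsf{Cov}(\xi)=T\mathsf e$. On functions of the time difference, $\mathcal L$ is convolution with $\mathsf e/2$. In particular, $\mathcal Lr(0)=1/(1+\epsilon)$.

Let $c_k(u)$ be the coefficients of $z\mapsto F(\mu M(u)+\gamma\sqrt{Q(u)}\,z)$ in the orthonormal Hermite basis. Mehler's formula reads

$$
\Gamma(u,u')=\sum_{k\ge1}c_k(u)c_k(u')\varrho^k,\qquad\varrho=\frac{r(u-u')\,C(u,u')}{\sqrt{Q(u)Q(u')}}.\tag{S7}
$$

It implies Gebelein's inequality,

$$
|\Gamma(u,u')|\le|\varrho|\sqrt{\Gamma(u,u)\Gamma(u',u')},\qquad|\varrho|\le r(u-u').\tag{S8}
$$

**Proof of (5).** By (S6), (S8) and stationarity,

$$
V_N-T\le\frac{\langle\Gamma_N(0,0)\rangle}{1+\epsilon}+K\delta_N .
$$

Jensen's inequality for $\mathcal I$ gives $\langle M_N^2\rangle\le\langle\phi_N^2\rangle+K\delta_N$. Since $\mathcal F(M_N,Q_N)=\Gamma_N(0,0)+\phi_N^2$, Eq. (4) yields

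$$
T\dot s_N\ge\langle\Gamma_N(0,0)\rangle-(V_N-T)-K\delta_N\ge\epsilon(V_N-T)-K\delta_N .\qquad∎
$$

**Limit points.** In a NESS, (S1) bounds the $p$th moments of the increments of $M_N$ and $C_N$ by a constant times the $p/2$ power of the time increment, for every $p$. By Kolmogorov's criterion, $(M_N,C_N)$ is tight for locally uniform convergence.

By (S6) and dominated convergence, every subsequential limit $(M,C)$ almost surely solves (S5) on the whole time axis. Hence $T\le Q\le T+\|F\|_\infty^2$. This limit may be random and time dependent, but its law is invariant under time shifts. By (4) and uniform integrability, each limit point $(\dot s,V)$ has the form

$$
V=\langle Q-M^2\rangle,\qquad T\dot s=T+\langle\mathcal F(M,Q)-Q\rangle\tag{S9}
$$

for such a solution.

**Optimality of (5).** Take $F=1+\tanh$ and $\mu=0$, and let $g,T\to0$. Then $M=\phi=1$ and $|\Gamma|\le\gamma^2\sup Q$. So $C=1+O(T+\gamma^2)$ uniformly. Expanding tanh gives $\Gamma=\gamma^2[r+o(1)]$ uniformly. Therefore

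$$
V-T=\gamma^2\Big[\frac1{1+\epsilon}+o(1)\Big],\qquad T\dot s=\langle\Gamma(0,0)\rangle-(V-T)=\gamma^2\Big[\frac{\epsilon}{1+\epsilon}+o(1)\Big].
$$

The ratio $T\dot s/(V-T)$ tends to $\epsilon$. ∎

## SIV. The linear model

Let $\mathcal A\varphi=\frac12\mathsf e*(r\varphi)$ and $u_n=(\mathcal A^n\mathsf e)(0)$. The operator $\mathcal A$ preserves positivity.

**Lemma 2.**

*(a) The numbers $u_na_c^n$ are bounded above and away from zero. For $0<a<a_c$, $\sum_nu_na^n=U(a)$.*

*(b) $u_n\ge(2+\epsilon)^{-n}$.*

*(c) If $0<a<a_c$ and a bounded function satisfies $0\le\mathcal C\le T\mathsf e+a\mathcal A\mathcal C$, then $\mathcal C(0)\le TU(a)$.*

*(d) $g_c$ is strictly decreasing in $\tau_0$.*

*Proof.* (a) As in [7,8], take $\chi_a(\tau)=J_\nu(\nu\sqrt a\,e^{-|\tau|/\nu})$. Bessel's equation gives

$$
-\chi_a''+\chi_a=ar\chi_a+2\sqrt a\,J_\nu'(\nu\sqrt a)\,\delta(\tau),
$$

that is, $\chi_a=a\mathcal A\chi_a+\sqrt a\,J_\nu'(\nu\sqrt a)\,\mathsf e$. For $0<a\le a_c$, the ratio $\chi_a/\mathsf e$ is bounded above and away from zero. At $a=a_c$ the source term vanishes, so $\chi=\chi_{a_c}$ satisfies $\mathcal A\chi=\chi/a_c$. This gives the bounds on $u_n$. For $a<a_c$, iterating the identity gives the series.

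(b) The triangle inequality gives $\mathcal A\mathsf e\ge u_1\mathsf e$, and $u_1=1/(2+\epsilon)$.

(c) Since $\mathcal A$ is symmetric in $L^2(r\,d\tau)$,

$$
(\mathcal A^{n+1}1)(0)=\tfrac12\int r\,\mathcal A^n\mathsf e\le Ka_c^{-n}.
$$

So the remainder at $0$ vanishes when the assumed inequality is iterated.

(d) Put $q=(1+\epsilon/2)r$, so that $a_cr=g_c^2q$. The positive zero mode $\chi$ is the ground state of $-\partial^2+1-g_c^2q$. Hence

$$
g_c^{-2}=\max_{\varphi\in H^1}\frac{\int q\varphi^2}{\int(\varphi'^2+\varphi^2)},
$$

with the maximum attained at $\chi$. Also $\chi'+\chi=a_c\int_\tau^\infty e^{\tau-u}r\chi\,du>0$, so $e^\tau\chi$ is strictly increasing. Now

$$
\int q\chi^2=\int_0^\infty(2+\epsilon)e^{-(2+\epsilon)\tau}\,(e^\tau\chi)^2\,d\tau
$$

is the mean of a strictly increasing function of an exponential variable of rate $2+\epsilon$. With $\chi$ held fixed, it strictly increases when $\epsilon$ decreases. Therefore so does the maximum. ∎

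By (a), $U$ increases from $1$ to $\infty$ on $(0,a_c)$. The limits of $g_c$ and the asymptotics of $a_c-1$ follow from the classical estimates [14]

$$
\nu(\nu+2)<j_\nu'^2<2\nu(\nu+1),\qquad j'_\nu=\nu+0.8086\ldots\nu^{1/3}+O(\nu^{-1/3})\quad(\nu\to\infty).
$$

## SV. EPR in the NESS for $F=\tanh$

Let $\mu<1$, and let $(M,C)$ be a limit from Sec. SIII. The map $m\mapsto\mathsf E\tanh(m+\sigma z)$ is odd, increasing and 1-Lipschitz. Hence

$$
\frac d{dt}M^2\le-2\,[1-\max(\mu,0)]\,M^2 .
$$

Since $M$ is bounded on $\mathbb R$, it vanishes. Equations (S5) and (S9) become

$$
C=T\mathsf e+\mathcal L\Gamma,\qquad V=\langle Q\rangle,\qquad T\dot s=\langle\Gamma(0,0)\rangle-(V-T).\tag{S10}
$$

Gaussian integration by parts gives

$$
c_1=\mathsf E[z\tanh(\gamma\sqrt Qz)]=\omega\sqrt Q,\qquad\omega=\gamma\,\mathsf E\,\mathrm{sech}^2(\gamma\sqrt Qz).
$$

Thus $c_1$ increases with $Q$, while the gain $\omega$ decreases with $Q$. We handle the possible time dependence of $\omega$ through its geometric mean, setting $b=\exp(2\langle\ln\omega\rangle)$.

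**Lemma 3.** *We have $b<a_c$, and*

$$
V\ge TU(b),\qquad b\ge\gamma^2e^{-2\gamma^2V},\qquad\langle\Gamma(0,0)\rangle\le\frac\pi2\,bV.\tag{S11}
$$

*Proof.* Write $\succeq$ for the positive semidefinite order on kernels, and put $\mathcal BC=\mathcal L[(\omega\otimes\omega)\,rC]$. By Schur's product theorem, $\mathcal B$ preserves this order and each term of (S7) is positive semidefinite. Keeping only the first term gives $C\succeq T\mathsf e+\mathcal BC$. Iterating, and evaluating on the diagonal,

$$
Q(0)\ge T\sum_{n\ge0}(\mathcal B^n\mathsf e)(0,0).
$$

The $n$th term is the integral of a product of $2n$ values of $\omega$ against a deterministic positive measure of mass $u_n$. By Jensen's inequality and shift invariance, each such product has mean at least $b^n$. So $V\ge T\sum_nu_nb^n$. Lemma 2(a) gives $b<a_c$ and the first inequality.

Since $\mathrm{sech}^2y\ge e^{-y^2}$, Jensen's inequality gives $\omega\ge\gamma e^{-\gamma^2Q}$. This proves the second inequality.

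For $0\le p\le2$, the quantity $\omega^pQ=c_1^pQ^{1-p/2}$ increases with $Q$, while $\ln\omega$ decreases. Chebyshev's association inequality gives

$$
\frac d{dp}\langle\omega^pQ\rangle=\langle\omega^pQ\ln\omega\rangle\le\langle\omega^pQ\rangle\langle\ln\omega\rangle .
$$

Integrating from $0$ to $2$ yields $\langle c_1^2\rangle\le bV$.

It remains to show that $\Gamma(0,0)\le\frac\pi2c_1^2$. The logistic law is a scale mixture of centered normal laws [15]. Consequently $\tanh(\sigma z)$ is a mixture, over $\vartheta\in[0,1]$, of the functions

$$
z\mapsto\mathsf E_{z'}\,\mathrm{sign}\big(\vartheta z+\sqrt{1-\vartheta^2}\,z'\big),
$$

with $z'$ standard normal. The $k$th Hermite coefficient of this function is $\vartheta^k$ times that of $\mathrm{sign}$. Its norm is therefore at most $\vartheta$, and its first coefficient is $\vartheta\sqrt{2/\pi}$. Minkowski's inequality finishes the proof. ∎

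**Proof of (6).** The lower bound follows from (5). Lemmas 2(b) and 3 give $V\ge T\sum_n[b/(2+\epsilon)]^n$. Hence $V>T$ and $bV\le(2+\epsilon)(V-T)$. By (S10) and (S11),

$$
T\dot s\le\Big[\frac\pi2(2+\epsilon)-1\Big](V-T).\qquad∎
$$

**Proof of Result 3.** The statement on $g_c$ was proved in Sec. SIV.

(i) Since $\Gamma(u,u)\le\gamma^2Q(u)$, inequality (S8) gives $|\Gamma|\le\gamma^2r|C|$. Apply Lemma 2(c) to $\mathcal C(\tau)=\sup_t|C(t+\tau,t)|$. This gives $Q\le TU(\gamma^2)$ at all times. Together with (S11), it follows that $V/T=U(\gamma^2)+O(T)$. From $y^2-y^4\le\tanh^2y\le y^2$ and (S10),

$$
-\frac{3\gamma^4\langle Q^2\rangle}T\le\dot s-1-(\gamma^2-1)\frac VT\le0 .
$$

Both assertions follow.

(ii) Here $\gamma^2=a_c$, so (S11) gives $1-b/a_c\le2a_cV$. By Lemma 2(a), $V\ge cT/(1-b/a_c)$ with $c>0$ depending only on $\tau_0$. Hence $V^2\ge cT/(2a_c)$. Now use (6).

(iii) By Lemma 3, $\gamma^2e^{-2\gamma^2V}<a_c$, that is, $V>\gamma^{-2}\ln(g/g_c)$. Again use (6). ∎

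**Uniqueness for $\gamma^2<1+\epsilon$.** Let two solutions of the first equation in (S10) differ by at most $D$ in supremum norm, and interpolate linearly between them. Write $X=y(u)$ and $Y=y(u')$. By Price's theorem, the derivative of $\Gamma(u,u')$ along the interpolation is bounded by

$$
\gamma^2D\Big[r\,\mathsf EF'(X)F'(Y)+\tfrac12|\mathsf EF''(X)F(Y)|+\tfrac12|\mathsf EF(X)F''(Y)|\Big].
$$

As $F$ and $F''$ are odd, Mehler's formula gives $|\mathsf EF''(X)F(Y)|\le r\,\mathsf E[F''(X)^2/4+F(Y)^2]$. Moreover,

$$
F'^2+F''^2/4+F^2=1-F^4+F^6\le1 .
$$

So the bracket is at most $r$, and the solutions differ by at most $\gamma^2D/(1+\epsilon)$. They therefore coincide. Since time shifts of a solution are solutions, the unique solution is stationary. ∎

## SVI. Stationary solutions and the transition to chaos

For a stationary solution, (S5) reads $C=M^2+T\mathsf e+\frac12\mathsf e*\Gamma$, with $M=c_0$. The function $\Gamma$ is positive definite and nonzero, so $Q>T$. Put

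$$
\Psi(\varrho)=\sum_{k\ge0}c_k^2\varrho^k,\qquad C_F=M^2+\Gamma=\Psi(rC/Q).
$$

Since $F$ is nonconstant with bounded derivative, $\Psi$ is $C^1$ on $[0,1]$ and $\Psi'>0$ on $(0,1]$. For $\tau>0$,

$$
C''=C-C_F,\qquad C'(0^+)=-T,\qquad T\dot s^{\rm MF}=T+C_F(0)-Q.\tag{S12}
$$

**Proof of Result 4(ii).** Let $M=0$ and $a=\Gamma(0)/Q$, so that $\dot s^{\rm MF}=1+(a-1)Q/T$. By (S8), $|C|\le T\mathsf e+a\mathcal A|C|$. If $a<a_*$, Lemma 2(c) gives $Q\le TU(a)<Q$, a contradiction. Hence $a\ge a_*$. ∎

**Proof of (9).** Since $C\ge0$, we have $0\le\Gamma\le r\,\Gamma(0)$. Hence $C>M^2$ and $C(\infty)=M^2$.

We first show that $C'\le0$ on $(0,\infty)$. Suppose $C'(\tau_2)>0$. Let $\tau_1$ be the last zero of $C'$ before $\tau_2$, and let $\tau_3>\tau_2$ be the first return of $C$ to the level $C(\tau_1)$. Consider

$$
\mathcal E(\tau)=\tfrac12C'(\tau)^2+\int_{C(\tau_1)}^{C(\tau)}\big[\Psi(r(\tau)c/Q)-c\big]\,dc .
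$$

By (S12), only the explicit dependence on $r$ contributes to $\mathcal E'$. So $\mathcal E'<0$ on $(\tau_1,\tau_3)$. This contradicts $\mathcal E(\tau_1)=0\le\mathcal E(\tau_3)$.

For quenched couplings, $-C'$ solves the zero-energy equation of (8) on $\tau>0$ [1,4]. For annealed couplings we use instead

$$
\varphi=\epsilon C-C'>0 .
$$

Price's theorem gives $P=r\,\Psi'(rC/Q)/Q>0$. Since $(rC)'=-r\varphi$, we have $C_F'=-P\varphi$. Then (S12) gives

$$
\varphi''=(1-P)\varphi-\epsilon C_F,\qquad\varphi(0^+)=T+\epsilon Q,\qquad\varphi'(0^+)=T(\dot s^{\rm MF}-1-\epsilon).\tag{S13}
$$

The potential $P$ is even, positive and exponentially decaying. So (8) has a positive, even, exponentially decaying ground state $\psi$, with

$$
\psi''=(\kappa^2-P)\psi,\qquad\kappa=1+\lambda,\qquad\psi(0)=1,\qquad\psi'(0)=0 .
$$

Both $\varphi$ and $\varphi'$ are bounded. Integrating $(\psi\varphi'-\psi'\varphi)'$ over $(0,\infty)$ gives the identity

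$$
T(\dot s^{\rm MF}-1-\epsilon)=\lambda(\lambda+2)\int_0^\infty\psi\varphi\,d\tau+\epsilon\int_0^\infty\psi\,C_F\,d\tau .\tag{S14}
$$

We have $-\varphi''+\varphi\ge0$ and $-\psi''+\kappa^2\psi\ge0$. By the maximum principle, $\varphi\ge(T+\epsilon Q)e^{-\tau}$ and $\psi\ge e^{-\kappa\tau}$. The first integral in (S14) is therefore at least $(T+\epsilon Q)/(\lambda+2)$, and the second is positive. Since $\lambda\ge0$ and $Q>T$, this proves (9). ∎

**Optimality of (9).** Fix $\kappa_*=1+\lambda_*>1$. Take $F=\sin$, $\mu=M=0$ and $T=1/[2(1+\epsilon)\kappa_*]$. Then

$$
C_F=e^{-\gamma^2Q}\sinh(\gamma^2rC).
$$

Consider the even, nonnegative, positive definite functions that are bounded by $T+1$ and are $(T+1)$-Lipschitz. They form a convex set that is compact for locally uniform convergence. The map $C\mapsto T\mathsf e+\frac12\mathsf e*C_F$ is continuous and preserves this set. By the Schauder–Tychonoff theorem, a stationary solution with $C\ge0$ exists for every $\gamma$.

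Let $\gamma\to\infty$. We have $0\le C_F\le\frac12\min\{r,\,e^{-\gamma^2T(1-r)}\}$, so $\int C_F\to0$. Hence $Q\to T$, and $\varphi\to(1+\epsilon)Te^{-\tau}$ uniformly. Since $C_F(0)\to\frac12$, Eq. (S12) gives

$$
\dot s^{\rm MF}\to\frac1{2T}=(1+\epsilon)\kappa_* .
$$

For each $d>0$, $\int_0^dP\varphi=C_F(0)-C_F(d)\to\frac12$. Therefore $\liminf\int_0^dP\ge\kappa_*$. The trial function $e^{-\kappa_*|\tau|}$ in (8) gives

$$
\kappa^2\ge2\kappa_*e^{-2\kappa_*d}\int_0^dP\,d\tau-\kappa_*^2 .
$$

Letting $\gamma\to\infty$ and then $d\to0$ yields $\liminf\kappa\ge\kappa_*$. In particular $\lambda>0$ for large $\gamma$, and (9) then gives $\limsup\kappa\le\kappa_*$. Thus $\lambda\to\lambda_*$, which completes the proof of Result 4. ∎
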